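# A memory–sample tradeoff for online control of discrete-time Markov jump linear systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Temporal difference (TD) methods for the quadratic control of Markov jump linear systems (MJLS) replace the unknown transition matrix with a table of $N$ matrices of order $n$. This paper asks how much of that table can be spared by a learner that knows the system matrices and passively observes the modes. For all $n\ge2$ and $N\ge7$, we construct a single-input system with at most $N$ modes, and a polytope of transition matrices, for which only one scalar gain has to be learned. Let $d$ be of order $N\min\{N,n^2\}$. Once the sample size exceeds a polynomial in $d$, online TD with one-step updates and suitable stepsizes attains the smallest worst-case excess cost, up to a constant. Every learner with $S\le d$ bits of memory loses a factor of order at least $d/S$, and this is tight up to the logarithmic word length. Matching TD therefore takes, in order of magnitude, as many bits as there are entries in its table or in the transition matrix, whichever is smaller. On the same example, for larger polynomial sample sizes, a learner that can simulate transitions from modes of its choice needs only $O(N)$ words.**

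***Index Terms*— Markov jump linear systems, reinforcement learning, memory–sample tradeoffs, lower bounds.**

## I. Introduction

Faults, changes of operating point and shifts in the environment can alter the dynamics of a plant from one instant to the next. Markov jump linear systems (MJLS) describe such behavior by letting a Markov chain select one of $N$ linear models for an $n$-dimensional state. When the transition probabilities are known, their quadratic control is well understood [1].

Several approaches are available when these probabilities are unknown. They include *polytopic uncertainty* [2], *transition counts* [3], *distributionally robust* design [4], and *certainty equivalence*, for which perturbation, sample complexity and regret bounds have been obtained [5], [6]. *Model-free* methods avoid representing the transition matrix. Costa and Aya [7] introduced a TD($\lambda$) method of this kind, and Beirigo, Todorov and Barreto [8] gave an online version that uses each transition as it arrives. Later work includes TD with transfer [9] and direct policy search [10].

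Our starting point is the motivation given in [8], that online TD relieves the designer of the transition model. In its place, the method maintains $Nn(n+1)/2$ numbers. This need not be a saving: in the macroeconomic example of [8], the table has nine entries and the model has six free parameters. The table is also much larger than the controller, which has $Nn$ entries when there is one input. Since memory is a customary criterion for calling a method model-free [11], it is natural to ask whether a smaller summary of the data could do as well.

We show that, for a passively observed chain, it cannot in general. We construct an example in which any learner that matches the accuracy of online TD, using at most $K$ times as many observations, needs $\Omega(N\min\{N,n^2\}/K)$ bits. The bound holds for all sample sizes above a polynomial threshold, allows unlimited computation, and is tight on the example up to a logarithmic factor. The guarantees in [4]–[6] do not restrict memory, and we know of no earlier memory lower bound for this control problem.

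The example uses the fact that TD pools trajectories passing through a common state, an advantage over Monte Carlo estimation analyzed by Cheikhi and Russo [12]. We quantify the memory that any method needs to obtain this advantage. Among memory–sample tradeoffs, of which [13] is a well-known instance, the closest concern collision probabilities [14] and uniformity testing [15]. The communication bounds for correlations in [16] are also related. The particular difficulty here is that the stream is long enough to reveal every parameter, and the bound must hold relative to the $1/T$ risk of an optimal estimator. We handle this by limiting both what the learner knows on entering a block of observations and what it retains on leaving it. The second limitation is expressed through inequalities used in [17], [18].

Section II fixes notation, and Section III states the problem and the results. Section IV presents the example and analyzes TD on it. Section V proves the lower bound, Section VI gives the learners with less memory, and Section VII concludes.

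## II. Preliminaries

Let $\theta=\{\theta^k;\,k=0,1,\ldots\}$ be a homogeneous Markov chain on a finite set $\mathcal S$, with transition matrix $P=[p_{ij}]$. A prime denotes transposition, $\|\cdot\|$ is the Euclidean or spectral norm, and $e_1,\ldots,e_n$ is the canonical basis of $\mathbb R^n$. Constants implicit in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We study the system

$$
x^{k+1}=A_{\theta^k}x^k+B_{\theta^k}u^k,\qquad z^k=C_{\theta^k}x^k+D_{\theta^k}u^k, \tag{1}
$$

with $x^0=\tilde x\in\mathbb R^n$, $\theta^0=\tilde\theta$, $C_i'D_i=0$ and $D_i'D_i>0$. We write $Q_i\triangleq C_i'C_i$.

### A. Jump linear quadratic optimal control

Gains $F=(F_i)_{i\in\mathcal S}$ define the control $u^k=F_{\theta^k}x^k$. They are *stabilizing* if $\mathbb E\|x^k\|^2\to0$ for every initial condition. Their cost and *excess cost* are

$$
\mathfrak J_P(F)\triangleq\sum_{k=0}^\infty\mathbb E\|z^k\|^2,\qquad \Delta_P(F)\triangleq\mathfrak J_P(F)-\inf_{\hat F}\mathfrak J_P(\hat F). \tag{2}
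$$

### B. Information inequalities

Relative entropy $\mathrm{KL}$ and mutual information $\mathrm I$ are measured in nats. Besides the chain rule and data processing, we use the following facts for laws $\pi,\pi_0$ on a finite set [19]:

$$
2\,\mathrm{TV}(\pi,\pi_0)^2\le \mathrm{KL}(\pi\|\pi_0)\le\mathbb E_{\pi_0}\Big(\frac{d\pi}{d\pi_0}-1\Big)^2, \tag{3}
$$

$$
\mathbb E_\pi g\le \mathrm{KL}(\pi\|\pi_0)+\ln\mathbb E_{\pi_0}e^{g}, \tag{4}
$$

$$
\mathrm I(X;Y)\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y\mid X)\,\|\,\pi_0\big). \tag{5}
$$

Here $\mathrm{TV}$ is the total variation distance and $g$ is any real function.

## III. Problem Statement and Main Result

The matrices in (1) are known, and $P$ is an unknown member of a known family $\mathcal P$. The control does not affect the chain, so all information about $P$ comes from the sequence of modes.

*Definition 1 (online learner):* An *online learner with $S$ bits* has a memory $\mu^k\in\{0,1\}^S$, with $\mu^0$ fixed, that evolves as

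$$
\mu^{k+1}=\Phi_k(\mu^k,\theta^k,\theta^{k+1},\omega),
$$

where $\omega$ is a random seed independent of the chain. After a prescribed number of transitions, it returns gains $F$ as a function of its memory and of $\omega$. All these maps are arbitrary measurable functions. The *risk* of the learner is $\sup_{P\in\mathcal P}\mathbb E\,\Delta_P(F)$. ▽

Thus the learner is not charged for computation, the clock, the seed, or the description of the system and of $\mathcal P$.

Our benchmark is Algorithm 1. It is one policy iteration of Online TD($\lambda$) [8], started from $F=0$, with episodes of a single transition. Each episode begins where the previous one ended. With such episodes $\lambda$ plays no role, and the update is that of TD(0).

> **Algorithm 1** Online TD with one-step updates
>
> **Require:** $F=0$ is stabilizing
>
> 1. Set $Y_i\leftarrow I$ for all $i\in\mathcal S$.
> 2. At each observed transition $\theta^k=i\to\theta^{k+1}=j$, set $Y_i\leftarrow Y_i+\gamma_k(Q_j+A_j'Y_jA_j-Y_i)$.
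> 3. Return $F_i=-(B_i'Y_iB_i+D_i'D_i)^{-1}B_i'Y_iA_i$ for all $i\in\mathcal S$.

*Problem 1:* Determine how many bits an online learner may need in order to match the risk of Algorithm 1. ▽

Given integers $n\ge2$ and $N\ge7$, define

$$
m\triangleq\Big\lfloor\frac{N-1}6\Big\rfloor,\qquad q\triangleq\min\Big\{m,\frac{n(n-1)}2\Big\},\qquad d\triangleq mq. \tag{6}
$$

Then $N\min\{N,n^2\}/144\le d\le N\min\{N,n^2\}$.

*Theorem 1:* There are absolute constants $c_1,c_2>0$ with the following property. For every $n\ge2$, $N\ge7$ and $0<\varepsilon\le1/2$, there exist a single-input system (1) with at most $N$ modes, an initial condition, and a polytope $\mathcal P_\varepsilon$ of irreducible transition matrices, for which all gains are stabilizing and the statements below hold. Let $T\ge d^3/\varepsilon^2$ be an integer, let $4T$ transitions be observed, and put

$$
\rho_T\triangleq\frac{\varepsilon^2}{q^2T}.
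$$

(i) Every online learner with $S\ge1$ bits has risk at least

$$
\frac{c_1\,\rho_T}{\min\{1,\ S/d+\varepsilon\}}. \tag{7}
$$

(ii) Algorithm 1, with the deterministic stepsizes of Section IV-B, has risk at most $c_2\rho_T$. This remains true when its table is stored with $O(\log(nT))$ bits per entry.

(iii) For each $\ell\in\{1,\ldots,d\}$, some online learner with $O(\ell\log T)$ bits has risk at most $c_2(d/\ell)\rho_T$.

*Proof:* See Sections V, IV-B and VI-A, respectively. ■

By (i) and (ii), Algorithm 1 is optimal on $\mathcal P_\varepsilon$ up to a constant, even among learners that store all the data. For $\varepsilon=1/(2d)$, the bound (7) has order $\max\{1,d/S\}\rho_T$, which (iii) attains up to the word length.

*Corollary 1:* In the setting of Theorem 1, let $K\ge1$ be an integer and suppose that $\varepsilon\le\max\{1/d,\ c_1/(2c_2K)\}$. If an online learner with $S\ge1$ bits and $4KT$ transitions has risk at most that of Algorithm 1 with $4T$ transitions, then

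$$
S\ge\frac{c_1d}{2c_2K}=\Omega\Big(\frac{N\min\{N,n^2\}}K\Big).
$$

*Proof:* Parts (i) and (ii) give $S/d+\varepsilon\ge c_1/(c_2K)$. By hypothesis, $\varepsilon$ is at most $S/d$ or at most half of the right-hand side. ■

*Remark 1:* For $N\ge n^2$ and constant $K$, the table of Algorithm 1 has optimal size up to its word length. For $N\le n^2$, a competitive learner needs $\Omega(N^2)$ bits, which is the order of the number of transition probabilities. The size of the answer does not explain these bounds. Only one scalar is learned, and for $\varepsilon=1/(2d)$ and $T=4d^5$ it can be written to the required accuracy with $O(\log(2d))$ bits.

The method of [8] applies to a chain that is either observed or simulated. The next result separates the two situations. A *simulator learner* is defined as in Definition 1, except that at each step it chooses a mode and receives an independent transition out of that mode.

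*Theorem 2:* There is an absolute constant $c_3$ such that, for the system and polytope of Theorem 1 and every integer $T\ge c_3(d/\varepsilon)^{24}$, some simulator learner has risk $O(\rho_T)$ using at most $T$ transitions and $O(N\log T)$ bits.

*Proof:* See Section VI-B. ■

## IV. Example: A Four-Stage Relay System

### A. The system

Assign to each $a\in\{1,\ldots,q\}$ a different pair of indices $i_a<i_a^*$ in $\{1,\ldots,n\}$. For $s=\pm1$, let

$$
g_{a,s}\triangleq\frac{e_{i_a}+s\,e_{i_a^*}}{\sqrt2},\qquad H_a\triangleq e_{i_a}e_{i_a^*}'+e_{i_a^*}e_{i_a}'.
$$

Then $\|g_{a,s}\|=\|H_a\|=1$. Different pairs share at most one index, so

$$
g_{a,s}'H_b\,g_{a,s}=s\,\mathbf 1\{a=b\}. \tag{8}
$$

The modes are listed below, with $a,b\in\{1,\ldots,q\}$, $j\in\{1,\ldots,m\}$ and $s,r,\bar s\in\{-1,1\}$. There are $1+4q+2m\le N$ of them. In every mode, $D_i'D_i=1$.

| Mode $i$ | $A_i$ | $B_i$ | $Q_i$ | Next mode | Probability |
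|---|---|---|---|---|---|
| $o$ | $e_1e_1'$ | $e_1$ | $0$ | $\mathrm{enc}(a,s)$ | $1/(2q)$ |
| $\mathrm{enc}(a,s)$ | $g_{a,s}e_1'$ | $0$ | $0$ | $\mathrm{rel}(j,r)$ | $(1+sr\beta_{ja})/(2m)$ |
| $\mathrm{rel}(j,r)$ | $I$ | $0$ | $0$ | $\mathrm{ter}(b,\bar s)$ | $(1+r\bar s\alpha_{jb})/(2q)$ |
| $\mathrm{ter}(b,\bar s)$ | $0$ | $0$ | $I+\bar sH_b$ | $o$ | $1$ |

The control acts in mode $o$. An *encoding* mode then selects a direction for the state, a *relay* mode passes the state on, and a *terminal* mode charges for it and sets it to zero. In particular, all gains are stabilizing, and the plant state cannot carry information from one cycle to the next.

The polytope $\mathcal P_\varepsilon$ consists of the transition matrices with $\alpha,\beta\in[-\varepsilon,\varepsilon]^{m\times q}$. We take $\tilde\theta=o$ and $\tilde x=e_1$, so that $4T$ transitions form $T$ independent cycles. Within a cycle, put

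$$
\zeta\triangleq sr,\qquad \xi\triangleq r\bar s.
$$

Multiplying the transition probabilities shows that $(a,s,j,b)$ is uniform. Given these variables, $\zeta$ and $\xi$ are independent signs with

$$
\mathbb E[\zeta\mid a,s,j,b]=\beta_{ja},\qquad \mathbb E[\xi\mid a,s,j,b]=\alpha_{jb}. \tag{9}
$$

Moreover, $r=s\zeta$ is uniform and independent of $(a,j,b,\zeta,\xi)$. Define

$$
\psi\triangleq\langle\alpha,\beta\rangle\triangleq\frac1d\sum_{j,a}\alpha_{ja}\beta_{ja},\qquad V\triangleq1+\frac\psi q\in\Big[\frac34,\frac54\Big].
$$

*Lemma 1:* Let $f^*(V)\triangleq-V/(1+V)$. For any gains $F$,

$$
\Delta_P(F)\ge(1+V)\big(F_oe_1-f^*(V)\big)^2. \tag{10}
$$

If $F_o=f^*(\hat V)e_1'$ with $\hat V\ge-1/4$, and the other gains vanish, then

$$
\Delta_P(F)\le2(\hat V-V)^2. \tag{11}
$$

*Proof:* Put $f=F_oe_1$. The state reaches the terminal mode with value $(1+f)g_{a,s}$. By (8) and $s\bar s=\zeta\xi$, it is charged $(1+f)^2(1+\zeta\xi\mathbf 1\{a=b\})$. By (9), the mean charge is $(1+f)^2V$. Hence

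$$
\mathfrak J_P(F)\ge f^2+V(1+f)^2=\frac V{1+V}+(1+V)\big(f-f^*(V)\big)^2,
$$

with equality when the other gains vanish. This proves (10). For $f=f^*(\hat V)$, the last term equals $(\hat V-V)^2/[(1+V)(1+\hat V)^2]$, which gives (11). ■

### B. Performance of online TD

Number the cycles $t=6m,\ldots,6m+T-1$ and put $\eta_t\triangleq3/t$. In cycle $t$, use stepsize $\eta_t$ when leaving $o$, stepsize $2m\eta_t$ when leaving a relay mode, and stepsize $2q\eta_t$ otherwise. The four stages occur in a fixed order, so this is a deterministic sequence. It lies in $(0,1]$ and is square summable but not summable, as required in [8].

We use a standard estimate for such stepsizes.

*Lemma 2:* Suppose that $\varphi>0$, that $t^2\varphi(t)$ is nondecreasing, and that $x_{6m}\le\varphi(6m)$. If $x_{t+1}\le(1-\eta_t)x_t+\varphi(t)/t$ for $t\ge6m$, then $x_t\le\varphi(t)$ for all $t\ge6m$.

*Proof:* By induction, $x_{t+1}\le(1-2/t)\varphi(t)\le t^2\varphi(t)/(t+1)^2\le\varphi(t+1)$. ■

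*Proof of Theorem 1(ii):* Every update is a convex combination, and it preserves $0\le Y_i\le2I$. The relevant parts of the table can be written as

$$
Y_{\mathrm{rel}(j,r)}=I+\frac rq\sum_{a}w_{jra}H_a,\qquad g_{a,s}'Y_{\mathrm{enc}(a,s)}g_{a,s}=1+\frac{v_{as}}q,\qquad e_1'Y_oe_1=1+\frac yq,
$$

where $w,v,y$ start at zero. By (8), a cycle with variables $(a,s,j,r,b,\bar s)$ performs the updates

$$
\begin{aligned}
y&\leftarrow y+\eta_t(v_{as}-y),\\
v_{as}&\leftarrow v_{as}+2q\eta_t(\zeta w_{jra}-v_{as}),\\
w_{jrl}&\leftarrow w_{jrl}+2m\eta_t\big(q\xi\mathbf 1\{l=b\}-w_{jrl}\big),\quad l=1,\ldots,q.
\end{aligned} \tag{12}
$$

All right-hand sides use the values at the start of the cycle. The returned gains are those of Lemma 1, with $\hat V=1+y/q$.

*Second moments.* Put $\chi(t)\triangleq\varepsilon^2+d^2/t$. A given entry of $w$ is updated with probability $1/(2m)$. Its target then has mean at most $\varepsilon$ in absolute value and second moment $q$. Separating mean and variance, and using convexity, we obtain for this entry

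$$
\mathbb Ew_{t+1}^2\le(1-\eta_t)\mathbb Ew_t^2+\eta_t\varepsilon^2+2d\eta_t^2.
$$

Lemma 2 gives $\mathbb Ew_t^2\le18\chi(t)$.

Let $\Sigma_t$ be the average of the $2q$ numbers $v_{as}^2$. Both $(a,s)$ and $(j,r,a)$ are uniform, so convexity gives $\mathbb E\Sigma_{t+1}\le(1-\eta_t)\mathbb E\Sigma_t+18\eta_t\chi(t)$. Hence $\mathbb E\Sigma_t\le54\chi(t)$.

*Averages.* Define

$$
\bar w\triangleq\frac1{2d}\sum_{j,r,a}\beta_{ja}w_{jra},\qquad \bar v\triangleq\frac1{2q}\sum_{a,s}v_{as}.
$$

By (9) and (12), the increments of $\bar w,\bar v,y$ are as follows.

| Variable | Increment divided by $\eta_t$ | Mean given the earlier cycles |
|---|---|---|
| $\bar w$ | $\xi\beta_{jb}-q^{-1}\sum_l\beta_{jl}w_{jrl}$ | $\psi-\bar w$ |
| $\bar v$ | $\zeta w_{jra}-v_{as}$ | $\bar w-\bar v$ |
| $y$ | $v_{as}-y$ | $\bar v-y$ |

By the second moment bounds, each expression in the middle column has expected conditional variance at most $144\chi(t)$. Let $x_t^{(1)},x_t^{(2)},x_t^{(3)}$ be the mean square distances of $\bar w,\bar v,y$ from $\psi$, and put $x_t^{(0)}=0$. Convexity again yields

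$$
x_{t+1}^{(i)}\le(1-\eta_t)x_t^{(i)}+\eta_tx_t^{(i-1)}+144\eta_t^2\chi(t),\qquad i=1,2,3.
$$

Set $\varphi(t)=1296\chi(t)/t$, so that the last term is $\varphi(t)/t$. Initially $x_{6m}^{(i)}=\psi^2\le1\le\varphi(6m)$. Three applications of Lemma 2 give $x_t^{(1)}\le\varphi(t)$, $x_t^{(2)}\le4\varphi(t)$ and $x_t^{(3)}\le13\varphi(t)$.

Since $T\ge d^2/\varepsilon^2$, the final value of $y$ satisfies $\mathbb E(y-\psi)^2=O(\varepsilon^2/T)$. By (11), the risk is $O(\rho_T)$.

*Rounding.* After each update, round the entries to multiples of $1/(4nT^2)$. Since $\|A_i\|\le1$, an exact update does not increase the distance $\max_i\|Y_i-\tilde Y_i\|$ between two tables. Each rounding adds at most $1/(4T^2)$, so the rounded table stays within $1/T\le1/4$ of the exact one. Its entries therefore need $O(\log(nT))$ bits, and (11) still applies. The risk remains $O(\rho_T)$ because $T^{-2}\le\rho_T$. ■

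## V. Proof of the Lower Bound

The first lemma concerns an encoder that compresses a noise vector $\Xi$ while holding side information $U$ about a direction $\sigma$. It bounds what the message reveals about $\sigma'\Xi$, even to a decoder that is told $\sigma$. Bounds of the form (13) appear in work on estimation and testing from quantized data [17], [18].

*Lemma 3:* Let $\sigma$ be uniform on $\{-1,1\}^d$, and let $U$, $M^+$ and $\Xi\in\mathbb R^d$ be finitely valued. Suppose that

- given $U$, the pair $(\Xi,M^+)$ is independent of $\sigma$;
- $M^+$ takes at most $2^S$ values;
- $\mathbb E[e^{x'\Xi}\mid U]\le e^{\|x\|^2/2}$ for all $x\in\mathbb R^d$.

Then

$$
\mathbb E\big(\mathbb E[\sigma'\Xi\mid\sigma,U,M^+]\big)^2\le4\,\mathrm I(\sigma;U)+4S\ln2.
$$

*Proof:* Condition throughout on a value of $U$. Put $\hat\Xi=\mathbb E[\Xi\mid M^+]$ and $\Gamma=\mathbb E\,\hat\Xi\hat\Xi'$. We claim that

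$$
0\le\Gamma\le I,\qquad\operatorname{tr}\Gamma\le2S\ln2. \tag{13}
$$

Expanding the exponential bound at $x=0$ gives $\mathbb E\,\Xi=0$ and $\mathbb E\,\Xi\Xi'\le I$. Jensen's inequality then gives $\Gamma\le I$. If a value of $M^+$ has probability $p>0$, the corresponding value of $\hat\Xi$ satisfies $e^{x'\hat\Xi}\le e^{\|x\|^2/2}/p$, again by Jensen's inequality. Taking $x=\hat\Xi$ gives $\|\hat\Xi\|^2\le2\ln(1/p)$. The entropy of $M^+$ is at most $S\ln2$, so averaging proves (13).

By conditional independence, the quantity to be bounded is $\mathbb E(\sigma'\hat\Xi)^2=\mathbb E\,\sigma'\Gamma\sigma$. Let $\sigma_0$ be uniform on $\{-1,1\}^d$, and let $G$ be an independent standard Gaussian vector. Then

$$
\mathbb Ee^{\sigma_0'\Gamma\sigma_0/4}=\mathbb Ee^{G'\Gamma^{1/2}\sigma_0/\sqrt2}\le\mathbb Ee^{G'\Gamma G/4}=\det(I-\Gamma/2)^{-1/2}\le e^{\operatorname{tr}\Gamma/2},
$$

where the last step uses $0\le\Gamma\le I$. By (4) and (13),

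$$
\mathbb E[\sigma'\Gamma\sigma\mid U]\le4\,\mathrm{KL}\big(\mathrm{law}(\sigma\mid U)\,\|\,\mathrm{law}(\sigma_0)\big)+4S\ln2.
$$

Averaging over $U$ finishes the proof. ■

Now fix a learner and a value of its seed. Define

$$
\kappa\triangleq\min\Big\{1,\frac Sd+\varepsilon\Big\},\qquad h\triangleq\frac1{\sqrt{272\,T\kappa}},\qquad\nu\triangleq\Big\lceil\frac1\varepsilon\Big\rceil,\qquad L\triangleq\nu d.
$$

Since $\kappa\ge1/d$, $L\le2d/\varepsilon$ and $T\ge d^3/\varepsilon^2$, we have

$$
h\le\varepsilon,\qquad L\le T,\qquad Lh^2\le\kappa\le1. \tag{14}
$$

Draw $\sigma$ uniformly from $\{-1,1\}^{m\times q}$, identified with $\{-1,1\}^d$, and consider the hypotheses

$$
\mathbb P_0:\ (\alpha,\beta)=(0,\varepsilon\sigma),\qquad\mathbb P_1:\ (\alpha,\beta)=(h\sigma,\varepsilon\sigma).
$$

Both are supported on $\mathcal P_\varepsilon$. They give $\psi=0$ and $\psi=h\varepsilon$, respectively, whatever the value of $\sigma$.

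*Lemma 4:* The relative entropy of the law of the final memory under $\mathbb P_1$, with respect to its law under $\mathbb P_0$, is at most $1/2$.

*Proof:* Given $\sigma$, the hypotheses differ only in the signs $\xi$. By (3), each sign contributes at most $h^2$ to the relative entropy of the data. This proves the lemma when $\kappa=1$. Assume from now on that $\kappa=S/d+\varepsilon$.

*Step 1: Reduction to one block.* Split the cycles into $\lceil T/L\rceil\le2T/L$ consecutive blocks of length at most $L$. Given $\sigma$, the memories at the block boundaries form a Markov chain under either hypothesis. By data processing and the chain rule, the relative entropy in question is at most the sum over the blocks of

$$
\mathcal K\triangleq\mathbb E_1\,\mathrm{KL}\big(\mathbb P_1(M^+\in\cdot\mid\sigma,M)\,\|\,\mathbb P_0(M^+\in\cdot\mid\sigma,M)\big), \tag{15}
$$

where $M$ and $M^+$ are the memories before and after the block.

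Fix a block. Let $W$ collect the variables $(a_t,s_t,j_t,b_t,\zeta_t)$ of its cycles, and put $U=(M,W)$ and $\iota_t=(j_t,b_t)$. For the rest of the proof, $(\sigma,M)$ has its law under $\mathbb P_1$, and the block is then drawn from $\mathbb P_0$ given $\sigma$. Under this law, $\sigma$ is uniform, and the $\xi_t$ are independent uniform signs, independent of $(\sigma,U)$. The memory $M^+$ is a function of $U$ and these signs.

*Step 2: Linearization.* Given $(\sigma,M)$, the likelihood ratio of the block is

$$
\Lambda=\prod_t(1+h\sigma_{\iota_t}\xi_t)=1+hZ+R,\qquad Z\triangleq\sum_t\sigma_{\iota_t}\xi_t,
$$

where $R$ contains the terms of degree at least two in the $\xi_t$. These terms are orthogonal, so (14) gives

$$
\mathbb ER^2\le(1+h^2)^L-1-Lh^2\le L^2h^4.
$$

The likelihood ratio of $(W,M^+)$ is $\mathbb E[\Lambda\mid\sigma,U,M^+]$. Put $\hat Z=\mathbb E[Z\mid\sigma,U,M^+]$. Data processing and (3) give

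$$
\mathcal K\le2h^2\,\mathbb E\hat Z^2+2L^2h^4. \tag{16}
$$

*Step 3: The linear term.* Call cycle $t$ *retained* if it is among the first $2\nu$ occurrences of the index $\iota_t$ in the block. This property is determined by $W$. Write $Z=\sqrt{2\nu}\,\sigma'\Xi+Z_*$, where

$$
\Xi_\iota\triangleq\frac1{\sqrt{2\nu}}\sum_{t\text{ retained},\ \iota_t=\iota}\xi_t
$$

and $Z_*$ is the contribution of the other cycles.

The number $n_\iota$ of occurrences of an index $\iota$ is binomial, with mean and variance at most $\nu$. Since $(n_\iota-2\nu)_+\le(n_\iota-\mathbb En_\iota)^2/(4\nu)$, we obtain

$$
\mathbb EZ_*^2=\sum_\iota\mathbb E(n_\iota-2\nu)_+\le d/4.
$$

Given $U$, the coordinates of $\Xi$ are independent, and each is a sum of at most $2\nu$ uniform signs divided by $\sqrt{2\nu}$. Hence all the hypotheses of Lemma 3 hold. Applying (5) with the uniform law for $W$, and then (3) to each sign $\zeta_t$, gives $\mathrm I(\sigma;W)\le L\varepsilon^2$. Therefore

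$$
\mathrm I(\sigma;U)\le L\varepsilon^2+S\ln2.
$$

Lemma 3, together with $8\ln2<6$ and $1/\varepsilon\le\nu\le2/\varepsilon$, now yields

$$
\mathbb E\hat Z^2\le4\nu(4L\varepsilon^2+6S)+\frac d2\le L\Big(32\varepsilon+\frac{24S}d+\frac\varepsilon2\Big)\le33L\kappa.
$$

By (14) and (16), $\mathcal K\le68Lh^2\kappa$. The sum over the blocks is at most $136Th^2\kappa=1/2$. ■

*Proof of Theorem 1(i):* The optimal scalar gains under the two hypotheses are $f_0=f^*(1)$ and $f_1=f^*(1+h\varepsilon/q)$. They satisfy

$$
|f_0-f_1|=\frac{h\varepsilon/q}{2(2+h\varepsilon/q)}\ge\frac{h\varepsilon}{5q}.
$$

By Lemma 4 and (3), the two laws of the output $f=F_oe_1$ are within total variation distance $1/2$. Also, $(f-f_0)^2+(f-f_1)^2\ge(f_0-f_1)^2/2$ for every $f$. Integrating against the minimum of the two laws and using (10), we get

$$
\frac{\mathbb E_0\Delta_P(F)+\mathbb E_1\Delta_P(F)}2\ge\frac{(f_0-f_1)^2}8\ge\frac{\rho_T}{54400\,\kappa}.
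$$

This holds for every seed, so it holds after averaging over the seed. The risk is at least that average. ■

## VI. Learning with Less Memory

Both learners below compute an estimate $\hat\psi$, clip it to $[-1,1]$, and return the gains of Lemma 1 with $\hat V=1+\hat\psi/q$. By (11), it suffices to bound the mean square error of $\hat\psi$.

### A. An observed chain

*Proof of Theorem 1(iii):* Partition the $d$ indices into $p=\lceil d/\ell\rceil$ groups of size at most $\ell$, and put $\tau=\lfloor T/(2p)\rfloor\ge T/(4p)$. Treat the groups in turn.

For each index $\iota$ in the current group, sum $\zeta\mathbf 1\{(j,a)=\iota\}$ over $\tau$ cycles, and then sum $\xi\mathbf 1\{(j,b)=\iota\}$ over the next $\tau$ cycles. Add the inner product of the two vectors of counters to an accumulator, and clear the counters. This uses at most $2\ell+1$ integers of magnitude at most $T^2$. At the end, let $\hat\psi$ be the accumulator multiplied by $d/\tau^2$.

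After multiplication by $d/\tau$, the two vectors are independent unbiased estimates of $\beta$ and $\alpha$ on the group. Each has covariance at most $(d/\tau)I$. The variance of their inner product is therefore at most the size of the group times $2\varepsilon^2d/\tau+d^2/\tau^2$. Different groups use different cycles, so

$$
\mathbb E(\hat\psi-\psi)^2\le\frac{2\varepsilon^2}\tau+\frac d{\tau^2}\le\frac{6\varepsilon^2}\tau\le\frac{48\,d}\ell\cdot\frac{\varepsilon^2}T.
$$

The middle inequality uses $d/\tau\le4d^2/T\le4\varepsilon^2$. ■

### B. A simulated chain

With a simulator, a coarse table can be regenerated whenever it is needed. We make the regenerated values consistent by shifting a rounding grid, an idea of Saks and Zhou [20]. We then apply the usual first-order correction for quadratic functionals (cf. [21]).

*Proof of Theorem 2:* Put $\delta=T^{-1/3}$ and $\delta_0=\delta/(2d+1)$.

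*Measurements.* The parameter $\alpha_{jl}$ is the mean of $q\xi\mathbf 1\{b=l\}$ for a transition out of $\mathrm{rel}(j,1)$. Likewise, $\beta_{la}$ is the mean of $m\zeta\mathbf 1\{j=l\}$ for a transition out of $\mathrm{enc}(a,1)$. These variables are bounded by $d$. By Hoeffding's inequality, one counter and $O(d^4T^{2/3}\log T)$ transitions measure any one parameter to within $\delta_0/8$, except with probability $T^{-2}$.

The learner makes $O(d^2)$ such measurements, each with fresh samples. For $c_3$ large enough, they use at most $T/3$ transitions in total. Condition on their outcomes, and suppose for now that all are accurate.

*Choice of a grid.* Consider the $2d+1$ grids $\delta\mathbb Z+i\delta_0$, for $i=0,\ldots,2d$. Each of the $2d$ parameters is at distance less than $\delta_0/2$ from at most one grid. Some grid is therefore at distance at least $\delta_0/2$ from all of them.

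For each grid in turn, measure the parameters one at a time, and select the first grid at distance at least $3\delta_0/8$ from all its measurements. Such a grid exists, and its distance from every true parameter is at least $\delta_0/4$. Let $\tilde\alpha,\tilde\beta$ be the parameters rounded down to this grid. Any entry of $\tilde\alpha$ or $\tilde\beta$ can now be recovered exactly by rounding down a new measurement.

*Correction.* We use the identity

$$
\psi=\langle\alpha,\tilde\beta\rangle+\langle\tilde\alpha,\beta\rangle-\langle\tilde\alpha,\tilde\beta\rangle+\langle\alpha-\tilde\alpha,\beta-\tilde\beta\rangle.
$$

Discard the last term, whose square is at most $\delta^4\le\varepsilon^2/T$. Compute the third term one entry at a time.

For the first term, take each $j$ in turn. Recover the $q$ entries $\tilde\beta_{j1},\ldots,\tilde\beta_{jq}$, simulate $\lfloor T/(3m)\rfloor$ fresh transitions out of $\mathrm{rel}(j,1)$, and accumulate $\xi\tilde\beta_{jb}$. The overall average has mean $\langle\alpha,\tilde\beta\rangle$. It has at least $T/6$ independent summands, each bounded by $\varepsilon+\delta\le2\varepsilon$, so its variance is $O(\varepsilon^2/T)$.

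For the second term, take each $a$ in turn. Recover $\tilde\alpha_{1a},\ldots,\tilde\alpha_{ma}$, and accumulate $\zeta\tilde\alpha_{ja}$ over $\lfloor T/(3q)\rfloor$ transitions out of $\mathrm{enc}(a,1)$. The overall average has mean $\langle\tilde\alpha,\beta\rangle$, and the same variance bound holds.

The conditional mean square error is thus $O(\varepsilon^2/T)$. Some measurement is inaccurate with probability $O(d^2/T^2)=O(\varepsilon^2/T)$, and clipping bounds the error in that event. (If no grid is selected, any grid may be used.) At all times, the learner stores $O(m)$ numbers of $O(\log T)$ bits, each an integer or an integer multiple of $\delta_0$. ■

## VII. Concluding remarks

We have exhibited jump linear quadratic problems in which online TD with one-step updates has optimal risk up to a constant, and in which every online learner of comparable risk needs $\Omega(N\min\{N,n^2\})$ bits. For $\varepsilon=1/(2d)$, dividing the memory by a given factor multiplies the number of observations by the same factor, up to the word length. The storage requirement of the method in [8] therefore admits no general improvement beyond the size of its table or that of the transition model, whichever is smaller, apart from logarithmic factors. On the same problems, the freedom to choose which mode to simulate reduces the requirement to $O(N)$ words at sufficiently large polynomial sample sizes.

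These are worst-case statements about a constructed family, at polynomially small excess cost, and the constants have not been optimized. Two questions remain. One is the exact tradeoff when $\varepsilon$ is larger than $S/d$, where (7) stops growing. The other is whether the saving of Theorem 2 extends to general MJLS.
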